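# Growth of approximate multipliers in $L_2$ programs with piecewise polynomial constraints

Claude

*Autonomous unpublished manuscript*

When the Borwein–Wolkowicz constraint qualification fails, the nonnegative function of least norm in $L_2[0,1]$ with $m$ prescribed moments may be only a limit of functions $(\sum y_i\psi_i)_+$. For piecewise polynomial kernels $\psi_i$ of degree at most $r$, the smallest multipliers giving accuracy $\eta$ have order $\eta^{-\alpha}$. We prove that the largest possible exponent is $\alpha=(2r+1)^{m-1}-1$. For piecewise linear kernels every instance has $\alpha=3^k-1$, where $k$ is the number of facial reduction steps needed to obtain a multiplier. For piecewise quadratic kernels, with $m$ unrestricted and jumps allowed, every nonnegative rational exponent occurs.

*Key words:* Best interpolation, constraint qualification, Lagrange multipliers, facial reduction, error bounds, splines.

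## 1. Introduction

Let $\psi_1,\dots,\psi_m\in L_2[0,1]$ be linearly independent, and put $Ax=((x,\psi_i))_{i=1}^m$, so that $A'y=\sum y_i\psi_i$. Fix $\hat x\ge0$ in $L_2[0,1]$ and assume throughout that $b=A\hat x\ne0$. We study the linear program

$$p=\inf\{(c,x):Ax=b,\ x\ge0\}\tag{P}$$

and the best interpolation problem

$$\min\{\|x\|^2:Ax=b,\ x\ge0\},\tag{1.1}$$

whose unique solution is denoted by $x^*$.

Let $F$ be the feasible set and $S$ the nonnegative cone. Borwein and Wolkowicz [5] introduced the condition

$$\overline{\operatorname{cone}}(F-S)=L_2[0,1],\tag{CQ}$$

which holds, for example, if $\hat x>0$ a.e. Under (CQ), a finite value $p$ is attained by the dual program $\sup\{b'y:A'y\le c\}$, and

$$x^*=(A'y)_+\quad\text{for some }y\in R^m.\tag{1.2}$$

Without (CQ), they pass to a face of $S$ and recover the formula $x^*=(A'y)_+\chi_T$ of [13], where $T$ is the smallest set carrying all feasible functions.

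We ask how much of (1.2) survives if the factor $\chi_T$ is omitted. The formula always holds approximately, so the quantity to determine is

$$L(\eta)=\inf\{|y|:\|(A'y)_+-x^*\|\le\eta\}.\tag{1.3}$$

**Example 1.1.** In [5, Example 1.2] the kernels are $(1-2t)_+$ and $t$, and $\hat x=\chi_{[1/2,1]}$. It is shown there that (1.2) fails. Theorem 3.1 below gives $L(\eta)\asymp\eta^{-2}$.

**Example 1.2.** There are six continuous piecewise linear kernels on 21 equal intervals, with nodal values in $\{-1,0,1\}$, for which $x^*$ is the indicator of one interval and a relative error of $1/8$ in (1.2) requires $|y|>10^{72}$. See Example 4.1.

For piecewise polynomial kernels of degree at most $r$, we have $1+L(\eta)\asymp\eta^{-\alpha}$ for a rational $\alpha\ge0$. We prove the following.

* With $m$ constraints, the largest value of $\alpha$ is $(2r+1)^{m-1}-1$. It is attained by nonnegative $C^{r-1}$ splines on equally spaced knots.
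* If $r=1$, then $\alpha=3^k-1$, where $k$ counts the facial reduction steps after which a multiplier exists. Thus only $0,2,8,26,\dots$ occur.
* If $r=2$, $m$ is unrestricted and jumps are allowed, every nonnegative rational occurs. Moreover, $k$ can be arbitrarily large while $\alpha>0$ stays fixed.

The duality theory of [5] was extended in [4, 10], and the validity of formulas such as (1.2) was studied in [6] and characterized in [7]. Newton's method for convex interpolation was analysed in [8] for strictly convex data. We know of no earlier determination of the growth of $L$ when (1.2) fails.

The closest quantitative results are finite dimensional. Wang and Pang [17] and Sturm [16] proved error bounds with exponent $2^{-d}$, where $d$ is a singularity degree, for convex quadratic and semidefinite systems respectively. See [11] for power cones and [12] for the resulting convergence rates. Our upper bound uses their idea of losing one power at each reduction step. Example 4.1 adapts the chains of inequalities in [16, 17] and in Khachiyan's example (see [14]). Sturm's exponent is sharp in the worst case, and [15] gives a partial converse along certain paths. For piecewise linear kernels we obtain matching bounds for every instance.

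Section 2 defines the exponent and the reduction steps. The bounds for (1.1) and (P) are Theorems 3.1 and 3.2. Section 4 constructs the extremal examples and treats interpolation with B-spline kernels. Section 5 derives exact error bounds and convergence rates when (1.2) fails.

## 2. Preliminaries and facial reduction

Fix a partition of a bounded interval into finitely many intervals, called *cells*, and an integer $r\ge1$. Let $\Pi_r$ be the space of functions that are polynomials of degree at most $r$ on each cell. No continuity is required, and values at the ends of a cell are one-sided limits. From now on $\psi_i\in\Pi_r$, and $V=\operatorname{span}\{\psi_i\}$.

We write $\|\cdot\|$ for the $L_2$ norm, $|\cdot|$ for the Euclidean norm, and $g=g_+-g_-$. The letters $C,\gamma$ denote positive constants that may depend on the fixed problem and may change from line to line. The relation $u\asymp v$ means $\gamma v\le u\le Cv$ near the limit in question. Rescaling the interval changes no exponent, so examples will use cells of unit length.

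**Lemma 2.1.** *Let $I$ be a cell.*

(a) *If $\phi$ is a nonzero polynomial of degree at most $r$ and $\phi\ge0$ on $I$, then $\operatorname{meas}\{t\in I:\phi(t)<\lambda\}\le C\lambda^{1/r}$ for all $\lambda>0$.*

(b) *There is $C$, depending only on $I$ and $r$, such that every polynomial $h$ of degree at most $r$ satisfies*

$$\Big(\sup_I h_+\Big)^3\le C\,\sup_I|h|\int_I h_+^2 .$$

**Proof.** The polynomial $\phi$ has finitely many zeros in $\bar I$, each of multiplicity at most $r$. It is at least $\gamma|t-t_0|^r$ near a zero $t_0$ and is bounded away from zero elsewhere. This gives (a).

For (b), let $H=\sup_I h>0$ and $M=\sup_I|h|$. By equivalence of norms, $|h'|\le CM$ on $I$. Hence $h\ge H/2$ on a subinterval of length at least $\gamma H/M$. □

Let $G=\bar g+W$ be an affine subspace of $\Pi_r$, with $W$ linear. Define

$$\Lambda_G(\eta)=\inf\{\|g\|:g\in G,\ \|g_+\|\le\eta\}.$$

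Call $G$ *admissible* if $\Lambda_G(\eta)<\infty$ for every $\eta>0$.

**Proposition 2.1.** *If $G$ is admissible, there is a rational $\alpha(G)\ge0$ such that $1+\Lambda_G(\eta)\asymp\eta^{-\alpha(G)}$ as $\eta\downarrow0$. It is zero if and only if $G$ contains a nonpositive function.*

**Proof.** On a cell, $\int g_+^2$ is the largest integral of $g^2$ over a union of at most $r+1$ disjoint open subintervals on which $g\ge0$. Such integrals are polynomials in the endpoints and the coefficients of $g$. By the Tarski–Seidenberg theorem, $g\mapsto\|g_+\|^2$ is semialgebraic, and hence so is $\Lambda_G$.

A positive semialgebraic function of $\eta$ is asymptotic, as $\eta\downarrow0$, to a constant times a rational power of $\eta$; see [2]. This gives $\alpha(G)$. Finally, by compactness, $\Lambda_G$ is bounded exactly when some $g\in G$ has $g_+=0$. □

Let $Z_0$ be the whole interval. Recursively, put

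$$K_j=\{w\in W:w\ge0\text{ on }Z_j\},$$

and let $Z_{j+1}$ be the union of the cells of $Z_j$ on which every member of $K_j$ vanishes identically. By adding finitely many members of $K_j$, choose $\phi_j\in K_j$ that is a nonzero polynomial on each cell of $Z_j\setminus Z_{j+1}$.

**Definition 2.1.** The *depth* of $G$ is the least $k$ such that some $g\in G$ is nonpositive on $Z_k$.

**Proposition 2.2.** *An admissible $G$ has finite depth $k$, and $\phi_0,\dots,\phi_{k-1}$ are linearly independent.*

**Proof.** Suppose no member of $G$ is nonpositive on $Z_j$. Take $g_n\in G$ with $\|(g_n)_+\|\to0$. Their restrictions to $Z_j$ are unbounded, since a cluster point would be nonpositive. Normalizing the restrictions and passing to a limit gives $w\in W$ that is nonpositive and nonzero on $Z_j$.

Thus $-w\in K_j$ and $Z_{j+1}\ne Z_j$. In particular, $\phi_j$ vanishes on $Z_{j+1}$ but not on $Z_j$. This triangular pattern gives linear independence, so there are at most $\dim W$ such indices $j$. □

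The corresponding sets for the constraints of (P) are defined as follows. Let $T_0=[0,1]$, and let $T_{j+1}$ be the union of the cells of $T_j$ on which every member of

$$\{A'y:A'y\ge0\text{ on }T_j,\ b'y=0\}\tag{2.1}$$

vanishes identically. By induction, every feasible $x$ vanishes a.e. outside $T_j$. The cones $L_2^+(T_j)$ are the faces produced by facial reduction when each step is as large as possible.

We shall also use Hoffman's bound [9]: given finitely many linear functionals $\ell_i$ on a finite dimensional normed space, the distance from $w$ to the cone $\{v:\ell_i(v)\ge0\text{ for all }i\}$ is at most $C\max_i\ell_i(w)_-$.

## 3. Main results

We begin with an estimate for affine spaces, from which both theorems will follow.

**Lemma 3.1.** *If $G\subset\Pi_r$ is admissible and has depth $k$, then*

$$\alpha(G)\le(2r+1)^k-1.$$

*Equality holds when $r=1$.*

**Proof.** *Upper bound.* Fix $g_k\in G$ with $g_k\le0$ on $Z_k$, and let $0<\eta\le1$. For $j=k-1,\dots,0$, define

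$$g_j=g_{j+1}-N_{j+1}\Big(\frac{N_{j+1}}\eta\Big)^{2r}\phi_j,\qquad\text{where } N_i=\max(1,\|g_i\|_\infty).$$

Then $g_j\in G$, and $g_j=g_{j+1}$ on $Z_{j+1}$.

On $Z_j\setminus Z_{j+1}$ we have $g_j\le N_{j+1}$, and $g_j$ can be positive only where $\phi_j<(\eta/N_{j+1})^{2r}$. By Lemma 2.1(a), that part of $Z_j\setminus Z_{j+1}$ has measure at most $C(\eta/N_{j+1})^2$. Therefore

$$\int_{Z_j\setminus Z_{j+1}}(g_j)_+^2\le C\eta^2.$$

Since $g_0=g_j$ on $Z_j$, summation gives $\|(g_0)_+\|\le C\eta$. The definition also gives $N_j/\eta\le C(N_{j+1}/\eta)^{2r+1}$. As $N_k$ is independent of $\eta$, we obtain $N_0\le C\eta^{1-(2r+1)^k}$, which proves the upper bound.

*Lower bound for $r=1$.* We may assume $k\ge1$. Let $g\in G$ satisfy $\|g_+\|\le\eta$, and put

$$M_j=\sup_{Z_j}|g|,\qquad H_j=\sup_{Z_j}g_+\qquad(0\le j<k).$$

Lemma 2.1(b) gives

$$H_j^3\le C\eta^2M_j.\tag{3.1}$$

Because $r=1$, the cone $K_j$ is defined in $W$ by finitely many inequalities, one for each end of each cell of $Z_j$. The element $\bar g-g$ of $W$ violates them by at most $H_j+\|\bar g\|_\infty$. By Hoffman's bound, it is within uniform distance $C(1+H_j)$ of a member of $K_j$. That member vanishes on $Z_{j+1}$, so

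$$M_{j+1}\le C(1+H_j)\qquad(0\le j\le k-2).\tag{3.2}$$

Finally, $H_{k-1}$ is a nonnegative polyhedral convex function of $g\in G$, so it attains its infimum. By the definition of depth, this infimum is positive. Thus $H_{k-1}\ge\gamma$, and (3.1) gives $M_{k-1}\ge\gamma\eta^{-2}$.

Suppose $M_{j+1}\ge\gamma\eta^{1-3^i}$ with $i\ge1$. The right side tends to infinity, so for small $\eta$, (3.2) gives $H_j\ge\gamma\eta^{1-3^i}$. Then (3.1) gives $M_j\ge\gamma\eta^{1-3^{i+1}}$. By induction $M_0\ge\gamma\eta^{1-3^k}$, and $\|g\|\ge\gamma M_0$. □

To apply this to (1.1), consider the gap between the primal value and the dual objective at $g\in V$:

$$\Delta(g)=\tfrac12\|x^*\|^2-(g,\hat x)+\tfrac12\|g_+\|^2
=\tfrac12\|g_+-x^*\|^2+(g_-,x^*).\tag{3.3}$$

The second equality uses $(g,\hat x)=(g,x^*)$. The function $\beta\mapsto\inf\{\frac12\|x\|^2:Ax=\beta,\ x\ge0\}$ is proper and convex, and is lower semicontinuous by weak compactness. Its conjugate is $\frac12\|(A'y)_+\|^2$. The biconjugate theorem therefore gives $\inf_V\Delta=0$. In particular, $L(\eta)$ is finite for all $\eta>0$.

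**Lemma 3.2.** *Let $Q$ be the union of the cells on which $x^*$ is not a.e. zero, and let $W=\{w\in V:w=0\text{ on }Q\}$. There is $g^*\in V$ with $x^*=g^*_+$ on $Q$. The affine space*

$$G=\{g\chi_{[0,1]\setminus Q}:g\in g^*+W\}$$

*is admissible, and $1+L(\eta)\asymp\eta^{-\alpha}$ with $\alpha=\alpha(G)$. Moreover, for $0<\eta\le1$ there is $g^\eta\in V$ such that*

$$\|g^\eta_+-x^*\|\le\eta,\qquad(g^\eta_-,x^*)=0,\qquad\|g^\eta\|\le C\eta^{-\alpha}.\tag{3.4}$$

**Proof.** Choose $\theta>0$ so that $E=\{x^*>\theta\}$ meets every cell of $Q$ in positive measure. Take $g_n\in V$ with $\Delta(g_n)\to0$. By (3.3), $g_n\to x^*$ in $L_1(E)$. The $L_1(E)$ norm is a norm on the finite dimensional space $V|_Q$, so $g_n$ converges uniformly on $Q$ to some $g^*\in V$. Then $x^*=g^*_+$ on $Q$.

For $g\in g^*+W$ we have

$$(g_-,x^*)=0,\qquad\|g_+-x^*\|=\|(g\chi_{[0,1]\setminus Q})_+\|.\tag{3.5}$$

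Hence $L(\eta)\le C(1+\Lambda_G(\eta))$.

Conversely, let $g\in V$ satisfy $\|g_+-x^*\|\le\eta$, and put $D=\sup_Q|g-g^*|$. The set $E\cap\{g\le0\}$ has measure at most $\eta^2/\theta^2$. On the rest of $E$ we have $g-g^*=g_+-x^*$. Thus

$$\gamma D^2\le\int_E(g-g^*)^2\le\eta^2+\eta^2D^2/\theta^2,$$

and $D\le C\eta$ for small $\eta$.

Using a linear right inverse of the restriction map $V\to V|_Q$, choose $h\in V$ with $h=g-g^*$ on $Q$ and $\|h\|\le C\eta$. Then $g-h\in g^*+W$ and $\|(g-h)_+-x^*\|\le C\eta$. Consequently

$$\Lambda_G(C\eta)\le C(1+L(\eta)).$$

So $G$ is admissible, and the remaining assertions follow from Proposition 2.1 and (3.5). □

**Theorem 3.1.** *Suppose $\psi_1,\dots,\psi_m\in\Pi_r$. There is a least integer $k$ such that*

$$x^*=(A'y)_+\chi_{T_k}\quad\text{for some }y,$$

*and $k\le m-1$. We have $1+L(\eta)\asymp\eta^{-\alpha}$ for a rational $\alpha\ge0$, and:*

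(i) *$\alpha=0$ if and only if (1.2) holds;*

(ii) *$\alpha\le(2r+1)^k-1$;*

(iii) *if $r=1$, then $\alpha=3^k-1$.*

**Proof.** Take $G$ from Lemma 3.2. Its direction space $W$ vanishes on $Q$, so $Q\subset Z_j$ for all $j$.

If $w=A'y\in W$, then $b'y=(w,x^*)=0$. Conversely, if $w\in V$ is nonnegative on $Q$ and $(w,x^*)=0$, then $w$ vanishes on a set of positive measure in each cell of $Q$, and so belongs to $W$. By induction, $K_j$ is the cone (2.1) and $Z_j=T_j$.

A function $g\in V$ satisfies $x^*=g_+\chi_{T_j}$ exactly when $g\in g^*+W$ and $g\le0$ on $T_j\setminus Q$. Thus $k$ is the depth of $G$. The independent functions $\phi_0,\dots,\phi_{k-1}$ lie in $\{A'y:b'y=0\}$, so $k\le m-1$. Now apply Proposition 2.1 and Lemma 3.1. □

For the linear program, define

$$L_c(\eta)=\inf\{|y|:\|(A'y-c)_+\|\le\eta,\ b'y\ge p-\eta\}.$$

**Theorem 3.2.** *Suppose $c,\psi_1,\dots,\psi_m\in\Pi_r$ and $p$ is finite. There is a least integer $k_c$ for which the system*

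$$A'y\le c\text{ on }T_{k_c},\qquad b'y\ge p$$

*has a solution, and $k_c\le m-1$. We have $1+L_c(\eta)\asymp\eta^{-\alpha_c}$ for a rational $\alpha_c\le(2r+1)^{k_c}-1$. Equality holds if $r=1$.*

**Proof.** Add the cell $[1,2]$. Let $G$ consist of the functions equal to $A'y-c$ on $[0,1]$ and to $p-b'y$ on $[1,2]$, for $y\in R^m$.

If $G$ were not admissible, it would be at positive distance from the nonpositive cone. Separation would give $x\ge0$, $\lambda\ge0$ and $\gamma>0$ such that

$$(A'y-c,x)+\lambda(p-b'y)\ge\gamma\quad\text{for all }y.$$

Then $Ax=\lambda b$ and $(c,x)<\lambda p$. This contradicts the definition of $p$ if $\lambda>0$, and its finiteness if $\lambda=0$. (This is the homogenization used in [5, Lemma 3.1].)

If $A'y\ge0$ on $T_j$, then $b'y=(A'y,\hat x)\ge0$. The further condition $-b'y\ge0$ from the new cell therefore forces $b'y=0$. By induction, $Z_j=T_j\cup[1,2]$. Hence $G$ has depth $k_c$, and $k_c\le m-1$ as before. Since $L_c$ and $\Lambda_G$ have the same exponent, Lemma 3.1 completes the proof. □

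## 4. Examples and applications

We first show that the upper bounds are attained. The facts about B-splines used here can be found in [3].

**Example 4.1.** Let $d=m-1\ge1$. Work on $[0,4dr+1]$ with integer knots, and let $J$ be the last cell. Let $B_i$ be the cardinal B-spline of degree $r$ supported on $[i,i+r+1]$, normalized so that $\sum B_i=1$. For $1\le j\le d$, put $\tau_j=(4j-2)r$ and

$$w_j=\sum_{i=\tau_j-r}^{\tau_j-1}B_i,\qquad
v_j=\sum_{i=\tau_j-2r}^{\tau_j-r-1}B_i+\sum_{i=\tau_j}^{\tau_j+r-1}B_i.$$

Both functions are supported in the $j$th block $[4(j-1)r,4jr]$, and $v_j>0$ a.e. on that block. For $s=|t-\tau_j|\le1$,

$$v_j(t)=s^r/r!,\qquad w_j(t)=1-s^r/r!.\tag{4.1}$$

With $w_{d+1}=0$, take

$$\psi_0=1,\qquad\psi_j=w_{j+1}-v_j\quad(1\le j\le d),\qquad\hat x=\chi_J.$$

These are $m$ linearly independent $C^{r-1}$ splines. Their span also has the nonnegative basis $1,1+\psi_1,\dots,1+\psi_d$, and a change of basis does not affect $\alpha$.

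A feasible $x$ has $(x,v_d)=0$, so it vanishes on block $d$. Then $(x,v_{d-1})=(x,w_d)=0$, and so on. Thus $x$ is carried by $J$ and has integral one. It follows that $x^*=\chi_J$.

**Claim.** *If $g=A'y$ and $\|g_+-x^*\|\le\eta$, where $0<\eta<1/4$, then*

$$y_0+y_d\ge3\eta\,(4\eta)^{-(2r+1)^d}.\tag{4.2}$$

**Proof.** The cell $J$ gives $y_0\ge1-\eta$. Put $h_1=y_0$, $h_{j+1}=y_0+y_j$ for $1\le j\le d$, and $z_j=h_j/(3\eta)$. Then $z_1\ge1/(4\eta)>1$. By (4.1), for $s=|t-\tau_j|\le1$,

$$g(t)=h_j-(h_j+h_{j+1}-2y_0)s^r/r!.$$

Suppose $z_j>1$, and let $H=\max(h_j,h_{j+1})$. Then $g\ge h_j-2Hs^r$, so $g\ge h_j/2$ when $s\le(h_j/(4H))^{1/r}$. Since $x^*=0$ there,

$$\eta^2\ge\frac{h_j^2}{2}\Big(\frac{h_j}{4H}\Big)^{1/r},
\qquad\text{whence}\qquad
H\ge\frac{h_j}{4}\Big(\frac{h_j^2}{2\eta^2}\Big)^r\ge h_jz_j^{2r}.$$

In particular $H>h_j$, so $H=h_{j+1}$ and $z_{j+1}\ge z_j^{2r+1}$. Iteration proves (4.2). □

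With Theorem 3.1, this gives

$$\alpha=(2r+1)^{m-1}-1.$$

The proof used only $y_0\ge1-\eta$ and the bound on $g_+$ outside $J$. It therefore also applies to (P) with $c=\chi_J$ and $p=1$, so Theorem 3.2 is sharp too.

For $r=1$, $d=5$ and $\eta=1/8$, inequality (4.2) reads $y_0+y_5\ge\frac38\,2^{243}$. This is Example 1.2.

**Example 4.2.** Let $n>\ell\ge3$ be integers. Take unit cells $I_0,\dots,I_{n-1}$, each with local coordinate $s\in[0,1]$. Define $n$ independent kernels in $\Pi_2$ by

$$A'y=\begin{cases}
y_\ell&\text{on }I_0,\\
y_1-y_3s&\text{on }I_1,\\
-y_{j-1}+2y_js-y_{j+1}s^2&\text{on }I_j,\quad2\le j\le n-1,
\end{cases}$$

and let $\hat x=\chi_{I_0}$. We show that

$$\alpha=\frac n\ell-1,\qquad k\ge n-\ell.\tag{4.3}$$

*Upper bound.* For $\sigma\ge1$, take $y_j=\sigma^{j-\ell}$ and $g=A'y$. Then $g=1$ on $I_0$, and $g=-y_{j-1}(1-\sigma s)^2\le0$ on $I_j$ for $j\ge2$. On $I_1$ we have $\int g_+^2=\sigma^{-2\ell}/3$.

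Letting $\sigma\to\infty$ in $\Delta(g)\ge0$ gives $\|x^*\|\ge1$, so $x^*=\hat x$. The same vectors give $L(\sigma^{-\ell})\le C\sigma^{n-\ell}$. Thus $\alpha\le n/\ell-1$.

*Lower bound.* Let $g=A'y$ and $\|g_+-x^*\|\le\eta\le1/2$. Put

$$M_j=\max(1,y_1/\eta,\dots,y_j/\eta).$$

Then $M_\ell\ge1/(2\eta)$. We claim that

$$M_1^3\le CM_3,\qquad
\frac{M_j^2}{M_{j+1}}\le M_{j-1}+CM_{j+1}^{1/3}\quad(2\le j\le n-1).\tag{4.4}$$

The first inequality is trivial if $M_1=1$. Otherwise $M_1-M_3s\le g/\eta$ on $I_1$, and Lemma 2.1(b), applied to this minorant, proves it.

The second is trivial if $M_j=M_{j-1}$. Otherwise $M_j=y_j/\eta$, and

$$h(s)=-M_{j-1}+2M_js-M_{j+1}s^2\le g/\eta\quad\text{on }I_j.$$

Here $\int h_+^2\le1$ and $|h|\le4M_{j+1}$. Apply Lemma 2.1(b) and evaluate $h$ at $s=M_j/M_{j+1}$.

Now let $\mu=\max_jM_j^{1/j}\ge1$ and $\rho_j=M_j/\mu^j\le1$. Since $(j+1)/3\le j-1$ for $j\ge2$, (4.4) gives

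$$\rho_1^3\le C\rho_3,\qquad\rho_j^2\le C\rho_{j+1}\quad(2\le j\le n-1).$$

Some $\rho_j$ equals one, so $\rho_n\ge\gamma$. Hence

$$M_n\ge\gamma\mu^n\ge\gamma M_\ell^{n/\ell}\ge\gamma\eta^{-n/\ell}.$$

For small $\eta$ this gives $|y|\ge\gamma\eta^{1-n/\ell}$, as required.

*Depth.* Let $\ell\le i\le n-1$, and suppose $A'y\le0$ on $I_1\cup\dots\cup I_i$. The values at $s=0$ give $y_1=0$ and $y_2,\dots,y_{i-1}\ge0$. The slopes at $s=0$ then give, successively, $y_2=\dots=y_{i-1}=0$ and $y_i\le0$. The cell $I_{i-1}$ forces $y_i=0$.

So $A'y$ vanishes on $I_0\cup\dots\cup I_{i-1}$. It follows that $x^*$ cannot equal any $(A'y)_+$ on $I_0\cup\dots\cup I_i$, and that a reduction step from this set removes at most $I_i$. This proves $k\ge n-\ell$.

Multiplying $n$ and $\ell$ by a common factor makes $k$ arbitrarily large and leaves $\alpha$ unchanged.

These examples determine the possible exponents.

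**Theorem 4.1.** *Consider (1.1) with kernels in $\Pi_r$, over all finite partitions and all data.*

(i) *With $m$ constraints, the largest value of $\alpha$ is $(2r+1)^{m-1}-1$.*

(ii) *With $m$ constraints and $r=1$, the values of $\alpha$ are exactly $3^k-1$, $0\le k\le m-1$.*

(iii) *For each $r\ge2$, with $m$ unrestricted, the values of $\alpha$ are exactly the nonnegative rationals.*

**Proof.** Theorem 3.1 gives the restrictions. Strictly positive $\hat x$ gives $\alpha=0$, and Examples 4.1 and 4.2 give the other values. To increase $m$ in (ii) without changing $\alpha$, add a new cell on which $\hat x$ and the old kernels vanish, and take its indicator as a new kernel. □

**Example 4.3.** Consider interpolation of function values by a function with nonnegative $(r+1)$st derivative, as in [13]. For knots $0=t_0<\dots<t_{m+r}=1$, the kernel $\psi_i$ is the B-spline with knots $t_{i-1},\dots,t_{i+r}$. We show that

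$$\alpha=\frac{2(r-j)}{2j+1}\quad\text{for some }j\in\{0,\dots,r\}.\tag{4.5}$$

Thus the exponent is bounded independently of $m$ when all these B-splines are used.

Use the notation of Lemma 3.2. The B-splines that are nonzero on a cell are independent there, so $W$ is spanned by those that vanish on $Q$. Let $\phi$ be their sum. Since $|w|\le C\|w\|\phi$ for $w\in W$, it suffices, up to constants, to consider $g^*-R\phi$ with $R\ge0$.

On cells outside $Q$ where $\phi\equiv0$, admissibility gives $g^*\le0$. On any other cell outside $Q$, the function $\phi$ is positive except possibly at an endpoint. Such a zero has order exactly $r$, because it is an end of the support of each B-spline that contributes on that cell.

Let $s$ be the distance from such an endpoint into the cell. If $g^*=\beta s^j(1+O(s))$ with $\beta>0$ and $j<r$, then $g^*-R\phi$ is positive on an interval of length $\asymp R^{-1/(r-j)}$. The contribution to the squared error is $\asymp R^{-(2j+1)/(r-j)}$. In every other case the contribution is zero for large $R$. This proves (4.5), where $j$ is the smallest order that contributes, and $j=r$ if there is none.

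For $m\ge2$, the value $2r$ is attained by $\hat x=\psi_1\chi_{[t_0,t_1]}$. Indeed, all feasible functions then vanish on $[t_1,1]$, so $x^*=\hat x$. We may take $g^*=\psi_1$, which is positive at $t_1$. For convex interpolation ($r=1$), the possible exponents are therefore $0$ and $2$.

## 5. Approximation without the constraint qualification

When (1.2) fails, one may relax the constraints, perturb the data so that (CQ) holds, or apply gradient ascent to the dual. The exponent $\alpha$ gives the exact order of the error in each case.

**Theorem 5.1.** *Suppose the kernels lie in $\Pi_r$ and (1.2) fails, so that $\alpha>0$.*

(i) *As $\delta\downarrow0$,*

$$\sup\{\|x-x^*\|:x\ge0,\ \|x\|\le\|x^*\|,\ |Ax-b|\le\delta\}\asymp\delta^{1/(\alpha+2)}.$$

(ii) *Let $x_\varepsilon$ solve (1.1) with $\hat x+\varepsilon$ in place of $\hat x$, and let $y_\varepsilon$ be any vector with $x_\varepsilon=(A'y_\varepsilon)_+$. As $\varepsilon\downarrow0$,*

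$$\|x_\varepsilon-x^*\|\asymp\varepsilon^{1/(\alpha+2)},\qquad|y_\varepsilon|\asymp\varepsilon^{-\alpha/(\alpha+2)}.$$

(iii) *Let $0<\tau\le\|A\|^{-2}$ and $y^{n+1}=y^n+\tau(b-A(A'y^n)_+)$, with $y^0$ arbitrary. As $n\to\infty$,*

$$\|(A'y^n)_+-x^*\|\asymp n^{-1/(2\alpha+2)}.$$

**Proof.** We use one observation twice. Write $e(y)=\|(A'y)_+-x^*\|$, which is positive since (1.2) fails. When $e(y)$ is small, $|y|\ge L(e(y))\ge\gamma e(y)^{-\alpha}$. Consequently, as $\eta\downarrow0$,

$$e(y)\le C\eta\ \text{ and }\ |y|\le C\eta^{-\alpha}
\quad\text{imply}\quad
e(y)\asymp\eta\ \text{ and }\ |y|\asymp\eta^{-\alpha}.\tag{5.1}$$

We prove (ii) first. The vector $y_\varepsilon$ exists by [5], since $\hat x+\varepsilon>0$. By (3.3) for the perturbed problem, $g_\varepsilon=A'y_\varepsilon$ minimizes $\Delta(g)-\varepsilon\int g$ over $V$, and

$$\tfrac12\|x^*\|^2-\tfrac12\|x_\varepsilon\|^2
=\Delta(g_\varepsilon)-\varepsilon\int g_\varepsilon
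=\Delta(g_\varepsilon)+\varepsilon\|g_\varepsilon\|_1-2\varepsilon\|x_\varepsilon\|_1.\tag{5.2}$$

Compare $g_\varepsilon$ with the function $g^\eta$ of (3.4), where $\eta=\varepsilon^{1/(\alpha+2)}$. Since $\|x_\varepsilon\|\le\|\hat x+\varepsilon\|\le C$, we obtain

$$\tfrac12\|x_\varepsilon-x^*\|^2+\varepsilon\|g_\varepsilon\|_1
\le\tfrac12\eta^2+C\varepsilon\eta^{-\alpha}+C\varepsilon\le C\eta^2.$$

Now (5.1) proves (ii).

Since $\|g_\varepsilon\|_1\to\infty$, equation (5.2) shows that $\|x_\varepsilon\|\le\|x^*\|$ for small $\varepsilon$. Also $|Ax_\varepsilon-b|\le C\varepsilon$. This gives the lower bound in (i).

For the upper bound, let $x$ satisfy the conditions in (i), and take $g=g^\eta$ with $\eta=\delta^{1/(\alpha+2)}$. Write $x^*=g+g_--(g_+-x^*)$ and note that $(g_-,x^*-x)\le0$. Then

$$\tfrac12\|x-x^*\|^2\le(x^*,x^*-x)\le C\eta^{-\alpha}\delta+\eta\|x-x^*\|.$$

Since $\eta^{-\alpha}\delta=\eta^2$, it follows that $\|x-x^*\|\le C\eta$.

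For (iii), the iteration is gradient descent on the convex function $f(y)=\Delta(A'y)$, whose gradient has Lipschitz constant $\|A\|^2$. By the standard descent estimate (see [1, Lemma 2.3]), $f(y^n)$ is nonincreasing and

$$2\tau\big(f(y^{n+1})-f(y)\big)\le|y^n-y|^2-|y^{n+1}-y|^2\quad\text{for all }y.$$

Summing gives

$$2\tau nf(y^n)+|y^n-y|^2\le|y^0-y|^2+2\tau nf(y).$$

Choose $y$ with $A'y=g^\eta$, where $\eta=n^{-1/(2\alpha+2)}$. The right side is then at most $C\eta^{-2\alpha}=Cn\eta^2$. Hence $e(y^n)\le C\eta$ and $|y^n|\le C\eta^{-\alpha}$, and (5.1) applies. □

For piecewise linear kernels with $k\ge1$, the exact Hölder exponent in (i) and (ii) is therefore $1/(3^k+1)$, and the exact rate in (iii) is $n^{-1/(2\cdot3^k)}$. For the example of Borwein and Wolkowicz these are $1/4$ and $n^{-1/6}$. For the six constraints of Example 1.2 they are $1/244$ and $n^{-1/486}$.

## References

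[1] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems", *SIAM Journal on Imaging Sciences* 2 (2009) 183–202.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry* (Springer, Berlin, 1998).

[3] C. de Boor, *A practical guide to splines* (Springer, New York, 1978).

[4] J.M. Borwein and A.S. Lewis, "Partially finite convex programming", Parts I and II, *Mathematical Programming* 57 (1992) 15–48, 49–83.

[5] J.M. Borwein and H. Wolkowicz, "A simple constraint qualification in infinite dimensional programming", *Mathematical Programming* 35 (1986) 83–96.

[6] C.K. Chui, F. Deutsch and J.D. Ward, "Constrained best approximation in Hilbert space", *Constructive Approximation* 6 (1990) 35–64.

[7] F. Deutsch, W. Li and J.D. Ward, "A dual approach to constrained interpolation from a convex subset of Hilbert space", *Journal of Approximation Theory* 90 (1997) 385–414.

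[8] A.L. Dontchev, H. Qi and L. Qi, "Convergence of Newton's method for convex best interpolation", *Numerische Mathematik* 87 (2001) 435–456.

[9] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[10] A.S. Lewis, "Facial reduction in partially finite convex programming", *Mathematical Programming* 65 (1994) 123–138.

[11] Y. Lin, S.B. Lindstrom, B.F. Lourenço and T.K. Pong, "Generalized power cones: optimal error bounds and automorphisms", *SIAM Journal on Optimization* 34 (2024).

[12] T. Liu and B.F. Lourenço, "Convergence analysis under consistent error bounds", arXiv:2008.12968.

[13] C.A. Micchelli, P.W. Smith, J. Swetits and J.D. Ward, "Constrained $L_p$ approximation", *Constructive Approximation* 1 (1985) 93–102.

[14] G. Pataki and A. Touzov, "How do exponential size solutions arise in semidefinite programming?", *SIAM Journal on Optimization* 34 (2024).

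[15] S. Sremac, H.J. Woerdeman and H. Wolkowicz, "Error bounds and singularity degree in semidefinite programming", *SIAM Journal on Optimization* 31 (2021) 812–836.

[16] J.F. Sturm, "Error bounds for linear matrix inequalities", *SIAM Journal on Optimization* 10 (2000) 1228–1248.

[17] T. Wang and J.-S. Pang, "Global error bounds for convex quadratic inequality systems", *Optimization* 31 (1994) 1–12.
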